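# PSPACE-Complete Steepest Ascent from Valued Constraint Graphs of Pathwidth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where steepest ascent ends on valued constraint satisfaction problems (VCSPs) with unary and binary constraints whose integer values are written in binary. Given an initial assignment, we ask for the final value of a variable, or whether the final assignment is a global optimum. We prove that both questions are PSPACE-complete in two settings: (1) Boolean variables whose constraint graph is a subgraph of a grid with two rows, and so has pathwidth at most 2 and degree at most 3; and (2) variables with at most three states whose constraint graph is a path. In both settings a global optimum can be found in polynomial time. The first result strengthens the known exponential lower bounds for steepest ascent at pathwidth 4, 3 and 2. The second also gives steepest ascents of length $\Omega(2^{n/3})$ on paths of $n$ variables. Together with known upper bounds, they settle the complexity of both questions for all fixed bounds on domain size, pathwidth and degree.

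## 1 Introduction

Steepest ascent is the greedy form of local search: it changes one variable at a time and always picks the change that improves fitness most. A user of this method may ask how long it will run, and also where it will stop. The second question goes back to Johnson, Papadimitriou and Yannakakis [10], and it can be PSPACE-complete [18], even for Max-Cut on graphs of degree four [17]. Those results concern problems that are hard to optimise in the first place. On valued constraint satisfaction problems (VCSPs) of bounded treewidth, dynamic programming finds a global optimum in polynomial time [1]. How simple can such a VCSP be while the outcome of steepest ascent stays hard to predict?

For the running time, the Boolean case is well understood. Cohen et al. [2] built exponential steepest ascents at pathwidth 7, and Kaznatcheev and van Marle [14] reached pathwidth 4 with constraints of arity 5. An older construction of Haken and Luby [7] turned out to have pathwidth 3. Kaznatcheev and Vazquez Alferez [15], and independently van Marle (see [15]), then reached pathwidth 2 and degree 3 with binary constraints. No further reduction is possible, because all ascents are short on trees [13] and at degree two [11]. *All* ascents from some assignment can be exponential at pathwidth 3 [16], at degree 3 [9], and on paths of five-state variables [8].

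These constructions show that running steepest ascent is slow. However, their final assignments are known in advance, so they leave open whether another algorithm could skip to the end. We show that no polynomial-time algorithm can, unless P = PSPACE. With binary constraints, the outcome of steepest ascent from a given assignment is PSPACE-complete to predict for Boolean variables at pathwidth 2 and degree 3, and for three-state variables on a path. The same holds for deciding whether the outcome is globally optimal. For paths with fewer than five states, we know of no earlier exponential steepest ascent. The proof has four steps:

**Section 3:** Show that steepest ascent runs a shift register for exponentially many steps on any chain of components that meet a short specification (see Theorem 6).

**Section 4:** Show that a shift register with a single NAND gate is PSPACE-hard to predict (see Proposition 7).

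**Section 5:** Build the components on a path of three-state variables (see Theorem 11).

**Section 6:** Build the components on a ladder of Boolean variables (see Theorem 14).

Several ideas come from earlier work. Fearnley and Savani [4] used an exponential lower-bound construction as the clock of a computation, in their case for the simplex method. Small fitness increases serve as priorities in [14, 15]. Our Boolean clock is the six-cycle gadget of [15] with adjusted weights, and our three-state clock adapts the 2-by-3 path of [14]. PSPACE-hardness at bounded width is also known for reconfiguration [20] and for synchronous dynamical systems [3], where steps need not increase a fitness function. The main new ingredient here is a memory that passes data in one direction and clock signals in the other, within the smallest possible width. It needs no separate wires for reading, because the bits that it reads are encoded in the delay of the clock signal.

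## 2 Background

A *binary VCSP* consists of variables with finite domains and of constraints, each an integer-valued function of one or two variables. Constraint values are written in binary and may be exponentially large. It is convenient to give constraints as *costs*, so the *fitness* of an assignment is minus the sum of its costs. The *constraint graph* joins two variables if they share a constraint.

A *ladder* is a grid graph with two rows. It has degree at most 3. It also has pathwidth at most 2: list the vertices column by column, top before bottom, and take every three consecutive vertices as a bin.

▶ **Definition 1.** *A* step *changes one variable to any other value in its domain. Its* gain *is the resulting increase in fitness, and it is* improving *if the gain is positive. A* steepest ascent *repeatedly takes an improving step of largest gain until there is none. It is* tie-free *if this step is always unique.*

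For definiteness, ties are broken by least variable and then by least value. Our reductions produce tie-free ascents, so this convention plays no role in them.

▶ **Definition 2.** *Given a binary VCSP and an initial assignment, let $x^*$ be the last assignment of the steepest ascent. The problem* ENDPOINT *asks whether a given variable has a given value in $x^*$. The problem* OPTIMALITY *asks whether $x^*$ has maximum fitness among all assignments.*

Both problems are in PSPACE, since we can follow the ascent and enumerate all assignments in polynomial space.

## 3 Steepest Ascent Simulation of Shift Registers

▶ **Definition 3.** *A* shift register *is given by a length $m$ and a set of* taps *$T\subseteq\{1,\dots,m\}$. It maps $\sigma\in\{0,1\}^m$ to*

$$S(\sigma)=(\sigma_2,\dots,\sigma_m,\nu),$$

*where $\nu=1$ if and only if $\sigma_i=0$ for some $i\in T$.*

### 3.1 Doublers and Tapes

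Fix a shift register and an integer $k\ge1$, and set

$$G=k+3,\qquad g_j=j\quad(1\le j<k),\qquad g_k=k+2. \tag{1}$$

We call a step *fast* if its gain is at least $G$.

Our VCSPs are sequences of *components*. Each component has its own variables and constraints. Its constraints may also involve one outside Boolean variable, its *input*, which is the designated *output* variable of the previous component. The *cost* of a component is the sum of its constraints. A component *runs* through a sequence of steps if each is the unique step of largest gain among those that change a variable of that component. Gains always refer to the whole VCSP.

▶ **Definition 4.** *A* doubler with delay $g$*, where $0<g<G$, is a component with assignments $\mathrm{rest}(b)$ of output 0 and $\mathrm{pause}(b)$ of output 1, for $b\in\{0,1\}$. Its cost is never negative. When its input is $b$, the following hold for all values of the later components:*

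- **(D1)** *At $\mathrm{rest}(b)$ it has cost 0 and no improving step.*
- **(D2)** *It runs from $\mathrm{rest}(1-b)$ to $\mathrm{pause}(b)$ by fast steps.*
- **(D3)** *It runs from $\mathrm{pause}(b)$ to $\mathrm{rest}(b)$ by one step of gain $g$ followed by fast steps.*

*In each of these runs, only the last step changes the output.*

▶ **Definition 5.** *A* tape *is a final component with assignments $\mathrm{low}(\sigma)$ and $\mathrm{high}(\sigma)$ for $\sigma\in\{0,1\}^m$. Its cost is never negative. For each $i$, some designated variable has a designated value in $\mathrm{low}(\sigma)$ if and only if $\sigma_i=1$. Moreover:*

- **(T1)** *With input 0, at $\mathrm{low}(\sigma)$ it has cost 0 and each of its steps has negative gain.*
- **(T2)** *With input 1, it runs from $\mathrm{low}(\sigma)$ to $\mathrm{high}(\sigma)$ by fast steps. There, none of its steps gains more than $k+1$.*
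- **(T3)** *With input 0, it runs from $\mathrm{high}(\sigma)$ to $\mathrm{low}(S(\sigma))$ by steps of gain at least $k$.*

A *chain* consists of doublers $D_1,\dots,D_k$ with delays $g_1,\dots,g_k$, followed by a tape. The input of $D_1$ is the constant 1, so its input constraint is unary.

In both of our tapes, $\mathrm{high}(\sigma)$ has a pending *write step* of gain $k+1$. The change of the input to 0 then travels along the tape, and cancels this step when it reaches the far end. It travels by fast steps, except that a tap holding 0 slows it to gain $k$. Thus the write step is taken exactly when some tap holds 0.

### 3.2 Steepest Ascent Simulation

▶ **Theorem 6.** *Start a chain with all doublers at $\mathrm{rest}(0)$ and the tape at $\mathrm{low}(\sigma)$. The steepest ascent is tie-free and has at least $2^k$ steps. It ends with $D_1$ at $\mathrm{rest}(1)$, the other doublers at $\mathrm{rest}(0)$, and the tape at $\mathrm{low}(S^{2^{k-1}}(\sigma))$.*

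**Proof.** We prove the following claim by downward induction on $j$. Suppose that:

- each of $D_1,\dots,D_{j-1}$ is at rest or paused for its current input;
- $D_j$ has input $b$ and is at $\mathrm{rest}(1-b)$;
- all later doublers are at $\mathrm{rest}(0)$, and the tape is at $\mathrm{low}(\sigma)$.

Then the ascent proceeds without ties, and without changing $D_1,\dots,D_{j-1}$, until $D_j$ is at $\mathrm{rest}(b)$, all later doublers are at $\mathrm{rest}(0)$, and the tape is at $\mathrm{low}(S^{2^{k-j}}(\sigma))$.

Throughout, the steps available in $D_1,\dots,D_{j-1}$ gain at most $j-1$. The components after $D_j$ have no improving step until its output changes. So the ascent first follows (D2) and pauses $D_j$.

Suppose $j=k$. The fast steps of (T2) beat the delay $k+2$ and bring the tape to $\mathrm{high}(\sigma)$. Since $k+2>k+1$, the doubler then follows (D3). Finally, since $k>k-1$, the tape follows (T3).

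Suppose $j<k$. The claim for $j+1$ applies with input 1. Afterwards no component after $D_j$ has an improving step, so $D_j$ follows (D3), starting with gain $j$. The claim for $j+1$ then applies again with input 0. In total, $S$ is applied $2\cdot2^{k-j-1}$ times.

For $j=1$, the assignment reached has no improving step by (D1) and (T1). The output of $D_k$ has changed $2^k$ times. ◀

## 4 Shift Registers with Hard-to-Predict Contents

The recurrence of Definition 3 is that of a subtraction game with prescribed initial values. Circuits have been embedded in multidimensional games of this kind by Fink [5] and by Gurvich and Vyalyi [6]. Parfenov and Vyalyi [19] study the complexity of related recurrences. We need one dimension and a single NAND gate, so we give a full proof. It places the gates of a circuit on a standard Sidon-type set.

▶ **Proposition 7.** *Given a shift register, $\sigma\in\{0,1\}^m$, an index $i$, and $k$ in unary, it is PSPACE-hard to decide whether the $i$-th bit of $S^{2^{k-1}}(\sigma)$ is 1.*

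**Proof.** Consider a deterministic one-tape machine that decides a PSPACE-complete language, together with an input. Write its configurations as cyclic words of polynomial length $n$ over a fixed alphabet $\Gamma$ that also records the head and state. One move applies a local rule $\delta:\Gamma^3\to\Gamma$ at every position. We may assume that halting configurations are fixed by this rule, and that acceptance is shown by a symbol $\gamma^*$ at position 0. The machine halts within $|\Gamma|^n$ moves.

We first build a network with nodes $1,\dots,\ell$. Node $i$ has a set of inputs $I(i)$ that does not contain $i$. Its Boolean values in successive rounds satisfy

$$v_i(r+1)=1\iff v_j(r)=0\text{ for some }j\in I(i). \tag{2}$$

Nodes 1, 2 and 3 have no inputs and always have value 0. For each position $p$ there are further nodes of two kinds:

- $w(p,\alpha,\beta,\gamma)$, with inputs $u(p-1,\alpha)$, $u(p,\beta)$ and $u(p+1,\gamma)$;
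- $u(p,\gamma)$, with inputs all $w(p,\tau)$ such that $\delta(\tau)=\gamma$.

Initially, $u(p,\gamma)$ indicates whether position $p$ holds $\gamma$, and the other nodes are 0. By (2), the $u$-nodes in round $2r$ describe the configuration after $r$ moves.

Next, put $N=3\ell^3+1$ and $a_i=i+Ni^2+N^2i^3$. Let $P$ be the least power of two above $3a_\ell$. A sum of three $a_i$ is less than $P$. Its base-$N$ digits are the first three power sums of the indices, and these determine the multiset of indices. Hence:

> $(*)$ Two sums of three $a_i$ that are congruent modulo $P$ have the same multiset of indices.

The same follows for sums of two. Let $X$ be the set of residues of the differences $a_i-a_j$ modulo $P$. Define the set of lags

$$\Lambda=\{P+a_i-a_j: j\in I(i)\}\ \cup\ \big(\{1,\dots,P-1\}\setminus X\big). \tag{3}$$

Define a sequence $(s_t)_{t\ge0}$ by $s_{rP+a_i}=v_i(r)$, and $s_t=1$ for all other $t$. We claim that for $t\ge2P$,

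$$s_t=1\iff s_{t-\lambda}=0\text{ for some }\lambda\in\Lambda. \tag{4}$$

First let $t=rP+a_i$. If $s_{t-\lambda}=0$, then $\lambda\equiv a_i-a_j$ for some $j$. So $\lambda$ is a lag of the first kind, say $\lambda=P+a_{i'}-a_{j'}$ with $j'\in I(i')$. As $i'\ne j'$, property $(*)$ gives $(i',j')=(i,j)$. For these lags $s_{t-\lambda}=v_j(r-1)$, so (4) is just (2).

Now let $t$ be congruent to no $a_i$, so that $s_t=1$. Suppose that for each $c\in\{1,2,3\}$ we could write $t\equiv a_c+a_{i_c}-a_{j_c}$. Then $j_c\notin\{c,i_c\}$, by the choice of $t$. For $c\neq c'$, property $(*)$ gives the equality of multisets

$$\{c,i_c,j_{c'}\}=\{c',i_{c'},j_c\}.$$

This forces $j_c=j_{c'}$, and then $i_c=c'$. We obtain both $i_1=2$ and $i_1=3$, a contradiction. So for some $c\le3$ the residue $\lambda$ of $t-a_c$ lies outside $X$. Then $\lambda\in\Lambda$ and $s_{t-\lambda}=0$, which proves (4).

Finally, take $m=2P$, $T=\{m+1-\lambda:\lambda\in\Lambda\}$ and $\sigma=(s_0,\dots,s_{m-1})$. By (4), $S^t(\sigma)=(s_t,\dots,s_{t+m-1})$. Choose the least $k$ with $2^{k-1}\ge2P|\Gamma|^n$, and let $i$ be the node $u(0,\gamma^*)$. Bit $a_i+1$ of $S^{2^{k-1}}(\sigma)$ is the value of this node in the even round $2^{k-1}/P\ge2|\Gamma|^n$. It is 1 exactly when the machine accepts. Since $P=O(\ell^9)$, the reduction takes polynomial time. ◀

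▶ **Corollary 8.** *Consider a class of binary VCSPs defined by conditions on the domains and the constraint graph. Suppose that, for every shift register and every $k$, a chain in this class and its initial assignment can be built in time polynomial in $m$ and $k$. Then* ENDPOINT *and* OPTIMALITY *are PSPACE-complete on this class, and remain hard on tie-free ascents.*

**Proof.** For ENDPOINT, combine Theorem 6 with Proposition 7.

For OPTIMALITY, multiply all costs by 3. Then add a unary cost of 1 whenever the variable designated for bit $i$ does not have its designated value. The added cost changes each gain by at most 1, so every step of the old ascent is still improving and uniquely steepest. The last assignment still has no improving step, because the tape's gains in (T1) were strictly negative. So the ascent is unchanged.

Its final cost is 0 if bit $i$ is 1, and is 1 otherwise. The minimum cost is 0: the total cost is never negative, and we can replace the final tape by any $\mathrm{low}(\sigma')$ with $\sigma'_i=1$. ◀

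## 5 Path of Three-State Variables

All constraint values in this section are non-negative. We write $\infty$ for an integer larger than the sum of all other values in the chain. A step that incurs this cost, from an assignment that avoids it, is never improving.

### 5.1 The Doubler

The doubler is a path $x,x',e$, with $x$ joined to the input $u$. The variables $x$ and $x'$ have domain $\{0,1,2\}$, and $e$ is the Boolean output. Suppose the constraint that joins $e$ to the next component takes values in $[0,F]$, and put $W=F+G$. We build chains from right to left, so $F$ is known. The costs are:

- on $(u,x)$: $0$ if $x=u$, $W+G+g$ if $x=2$, and $2W+3G+g$ if $x=1-u$;
- on $(x,x')$: $0$ if $x=x'$, $W+G$ if exactly one of them is 2, and $\infty$ otherwise;
- on $(x',e)$: $0$ for the pairs $(0,0)$, $(1,0)$ and $(2,1)$, and $W$ otherwise.

▶ **Lemma 9.** *This component is a doubler with delay $g$, with $\mathrm{rest}(b)=(b,b,0)$ and $\mathrm{pause}(b)=(2,2,1)$.*

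**Proof.** Let the input be $b$ and put $c=1-b$. The two runs together are as follows.

| $(x,x',e)$ | cost of the component | gain of the next step |
|---|---|---|
| $(c,c,0)$ | $2W+3G+g$ | $G$ |
| $(2,c,0)$ | $2W+2G+g$ | $G$ |
| $(2,2,0)$ | $2W+G+g$ | at least $W-F=G$ |
| $(2,2,1)$ | $W+G+g$ | $g$ |
| $(b,2,1)$ | $W+G$ | $G$ |
| $(b,b,1)$ | $W$ | at least $W-F=G$ |
| $(b,b,0)$ | $0$ | none |

Every unlisted change of $e$ loses at least $W-F$. The only unlisted change of $x$ or $x'$ that lowers the cost is the change of $x$ to $b$ in the third row. Its gain is $g<G$. ◀

### 5.2 The Tape

Put $L=2m+1$. The tape is the path $y_1,z_1,\dots,y_L,z_L,y_{L+1}$, with $y_1$ joined to the input $z_0$. The variable $y_{L+1}$ is Boolean, and the other tape variables have domain $\{0,1,2\}$. We call $(y_i,z_i)$ *site* $i$. A site is *full* if $y_i=z_i=2$. The sites $2j-1$ with $j\in T$ are *tapped*.

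Let $E_i=4G(2(L-i)+1)$. We place the cost $A_i$ on $(z_{i-1},y_i)$ and the cost $B_i$ on $(y_i,z_i)$. Rows give the left variable and columns the right one, both in the order $o,\,1-o,\,2$, where $o=i\bmod2$:

$$A_i=\begin{pmatrix}0&E_i+8G&0\\E_i+8G&0&\infty\\\infty&0&E_i+5G\end{pmatrix},\qquad
B_i=\begin{pmatrix}0&E_i+4G&2G\\E_i+4G&0&E_i+4G\\\infty&\infty&0\end{pmatrix}. \tag{5}$$

The last row of $A_1$ and the last column of $A_{L+1}$ are absent. The cost of a pair $(0,1)$ or $(1,0)$ drops by $4G$ from each edge to the next, and is $4G$ on the last edge. We make three modifications, in which the arguments are actual values of the variables:

1. Set $A_1(0,2)=E_1+8G$ in place of $\infty$. Then $A_1$ takes values in $[0,E_1+8G]$.
2. At each tapped site $i$, increase $B_i(0,1)$ by $4G-k$.
3. Add a unary cost of $2G+k+1$ for $z_L=1$.

In $\mathrm{low}(\sigma)$, site $2j$ is full when $\sigma_j=1$, and all other variables are 0. In $\mathrm{high}(\sigma)$, site $2j-1$ is full when $\sigma_j=1$, and all other variables are 1.

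▶ **Lemma 10.** *This component is a tape.*

**Proof.** With input 0, the cost of $\mathrm{low}(\sigma)$ is 0. Any step makes some $B_i$ or $A_{L+1}$ positive, which proves (T1). Bit $j$ is shown by $y_{2j}=2$.

If $y_L=z_L=y_{L+1}=1$, then $z_L$ has exactly one improving step. It changes to 2 and gains $k+1$. This is the write step.

Let the input have just changed to $b$, and put $c=1-b$. All full sites have parity $c$. We follow a *front*: two consecutive variables with values $(b,c)$, while every other binary constraint of the tape has cost 0. Initially $(z_0,y_1)$ is a front, unless site 1 is full.

A variable can improve only if it lies in a constraint of positive cost. A variable that has just taken a steepest step cannot improve until a neighbour changes. So, apart from the write step, we only need to examine the right variable of the front. There are three cases.

*Case 1: the front is $(z_{i-1},y_i)$.* The value 2 is unavailable to $y_i$ or costs $\infty$. Changing $y_i$ to $b$ advances the front, or removes it if $i=L+1$. The gain is $k$ if $b=0$ and site $i$ is tapped, and is $4G$ otherwise.

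*Case 2: the front is $(y_i,z_i)$ and $y_{i+1}=c$.* Under (5), changing $z_i$ to $b$ gains $4G$ and advances the front. Changing it to 2 costs $\infty$ if $i$ has parity $b$, and gains 0 otherwise. For $b=0$, the modifications add the same non-negative amount to both gains. For $b=1$, they only reduce the first gain to $G+2$ when $i=L$. So $z_i$ changes to $b$ by a fast step.

*Case 3: the front is $(y_{i-1},z_{i-1})$ and site $i$ is full.* Here $z_{i-2}=b$ and $y_{i+1}=c$, and the run continues as follows.

| $(y_{i-1},z_{i-1},y_i,z_i)$ | sum of binary costs | gain of the next step |
|---|---|---|
| $(b,c,2,2)$ | $E_i+12G$ | $5G$ |
| $(b,2,2,2)$ | $2G+(E_i+5G)$ | $2G$ |
| $(2,2,2,2)$ | $E_i+5G$ | $G$ |
| $(2,2,b,2)$ | $E_i+4G$ | $4G$ |
| $(2,2,b,b)$ | $E_i$ | as in Case 1 |

We check the alternatives row by row.

- In the first row, changing $z_{i-1}$ to $b$ costs $\infty$.
- In the second, changing $y_i$ to $b$ gains only $G$. Changing $y_{i-1}$ or $y_i$ to $c$ loses fitness.
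- In the third, changing $z_{i-1}$, or changing $y_i$ to $c$, costs $\infty$.
- In the fourth, changing $z_i$ to $c$ gains at most 0.

Thus the full site moves from $i$ to $i-1$, and $(z_i,y_{i+1})$ becomes the front.

If site 1 is initially full, then $b=0$. Changing $y_1$ to 0 gains $4G$, while changing it to 1 loses $2G$. The run then continues as in the fourth row, so the content of site 1 is discarded.

For $b=1$, all these steps are fast. They lead from $\mathrm{low}(\sigma)$ to $\mathrm{high}(\sigma)$, where only the write step is improving. This proves (T2).

For $b=0$, the only steps of the front that do not beat the write step are those of gain $k$ in Case 1. They occur exactly at the tapped sites that are not full. At the first such site, the write step is taken. Since tapped sites have index at most $L-2$, we have $z_{L-1}=1$. So $y_L$ has exactly one improving step, to 2, with gain $2G$. This fills site $L$, after which the front continues.

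Hence site $L$ is full when the front arrives if and only if $\sigma_j=0$ for some $j\in T$. Every full site moves one place to the left, so the run ends at $\mathrm{low}(S(\sigma))$. This proves (T3). ◀

▶ **Theorem 11.** ENDPOINT *and* OPTIMALITY *are PSPACE-complete for binary VCSPs whose domains have size at most three and whose constraint graph is a path. They remain hard on tie-free ascents. This class also contains VCSPs on $n$ variables with tie-free steepest ascents of length $\Omega(2^{n/3})$.*

**Proof.** Lemmas 9 and 10 give a chain on a path of $3k+4m+3$ variables. Its constraint values have $O(k+\log m)$ bits, so Corollary 8 applies. For the length bound, take $m=1$ in Theorem 6. ◀

## 6 Ladder of Boolean Variables

The Boolean chain has the shape shown in Figure 1.

```
a — p — p'  q — q'— e — r1 — c1 — r2 — c2 — ... — rL — cL
|       |   |       |   :    |         |               |
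q — q'— e — a — p — p'  t1 — h1 — t2 — h2 — ... — tL — hL
```

**Figure 1** Two doublers followed by the tape. Consecutive doublers are mirror images. The rung between $r_i$ and $t_i$ is present only at tapped sites.

Most constraints are *links*. A link $u\to v$ has positive weights $w_0(v)$ and $w_1(v)$, and cost

$$w_1(v)\,u(1-v)+w_0(v)\,(1-u)v. \tag{6}$$

For Boolean $u$, this is $w_u(v)$ if $v\ne u$, and 0 otherwise. Raising $u$ by one increases the cost by at most $w_1(v)$. Lowering $u$ by one increases it by at most $w_0(v)$.

We choose the weights from right to left. Each $w_b(v)$ is a positive *margin* plus the sum of these bounds, over the links leaving $v$, for the change of $v$ to $b$. This has the following consequence.

> **(L)** Suppose $u=b$. Counting links only, changing $v$ to $b$ gains at least its margin for $b$, and the reverse change loses at least that margin. The gain equals the margin if the only link leaving $v$ is $v\to v'$ and $v'\neq b$.

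### 6.1 The Doubler

We use the gadget of [15], on variables $a,p,p',q,q'$ and output $e$. With input $u$, its links are

$$u\to a,\qquad a\to p\to p',\qquad a\to q\to q',\qquad (p'-q')\to e.$$

Since (6) is linear in $u$, the last link is a sum of constraints on $(p',e)$ and on $(q',e)$. Let $F_0$ and $F_1$ be the weights of the link from $e$ to the next component. We set

$$\begin{aligned}
w_b(e)&=F_b+G, & w_b(p')&=w_b(e)+G, & w_b(q')&=w_{1-b}(e)+G,\\
w_1(p)&=w_1(p')+G, & w_0(p)&=w_0(p')+g,\\
w_1(q)&=w_1(q')+g, & w_0(q)&=w_0(q')+G, & w_b(a)&=w_b(p)+w_b(q)+G.
\end{aligned} \tag{7}$$

▶ **Lemma 12.** *This component is a doubler with delay $g$. In the order $(a,p,p',q,q',e)$, we have $\mathrm{rest}(b)=(b,b,b,b,b,0)$ and $\mathrm{pause}(b)=(b,1,1,0,0,1)$.*

**Proof.** By (L), as long as $p'-q'\in\{0,1\}$, a variable can improve exactly when it differs from the source of its link. Raising $q$ while $q'=0$ and lowering $p$ while $p'=1$ gain exactly $g$. All other margins are $G$. So the variables change in the following orders, where the bar marks the pause:

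$$\text{input 1: } a,p,p',e\mid q,q',e;\qquad\quad\text{input 0: } a,q,q',e\mid p,p',e.$$

Along these runs $p'-q'\in\{0,1\}$, and the only competitor of a fast step is the step of gain $g$. At rest, all links have cost 0.

It remains to show that the cost is never negative. Only the last link can be negative. This requires $p'=0$ and $q'=1$, and its cost is then at least $-w_1(e)$. If $a=1$, one of the links $a\to p\to p'$ costs at least $w_1(p')$. If $a=0$, one of the links $a\to q\to q'$ costs at least $w_0(q')$. Both weights equal $w_1(e)+G$. ◀

### 6.2 The Tape

Again there are $L=2m+1$ sites, and the sites $2j-1$ with $j\in T$ are tapped. Let $\tau_i$ be 1 at tapped sites and 0 elsewhere. Site $i$ has *clock variables* $r_i,c_i$ and *data variables* $t_i,h_i$. It is *full* if $t_i=h_i=1$ and *empty* if $t_i=h_i=0$. It is *open* if $c_i=i\bmod2$, and *closed* otherwise. Let $\kappa_i$ indicate that it is closed, so $\kappa_i$ is either $c_i$ or $1-c_i$.

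With input $u$, the links are

$$u\to r_1\to c_1\to r_2\to\dots\to r_L\to c_L.$$

Both margins of each $c_i$ are $14G$. Both margins of each $r_i$ are $G$, except that at tapped sites the margin for 0 is $k$. In particular, every link weight is at least $14G$. Site $i$ has the further cost

$$K_i=G\Big(h_i\,(3+13\kappa_i-10t_i-5t_{i+1})+7t_i+\tau_i r_it_i\Big), \tag{8}$$

where $t_{L+1}=0$. To $K_L$ we add $(3G+k+1)(c_L-h_L)$. Every term is unary or lies on an edge of Figure 1.

In $\mathrm{low}(\sigma)$, all clock variables are 0 and site $2j$ is full when $\sigma_j=1$. In $\mathrm{high}(\sigma)$, all clock variables are 1 and site $2j-1$ is full when $\sigma_j=1$. In both, all other sites are empty.

▶ **Lemma 13.** *This component is a tape.*

**Proof.** We first show that its cost is never negative. Let $K'_i$ be $K_i$ without the term $-5Gh_it_{i+1}$. Checking the four values of $(h_i,t_i)$ gives:

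- $K'_i\ge0$ at open sites;
- $K'_i\ge5G(h_i+t_i)$ at closed sites $i<L$;
- $K'_L\ge5Gt_L$ if site $L$ is closed.

So the term $-5Gh_it_{i+1}$ is paid for if site $i$ or site $i+1$ is closed. If both are open, then $c_i\ne c_{i+1}$, and a link between these two variables costs at least $14G$.

Next we read off the improving steps from (8) and (L), with $h_0=0$.

**(a)** Raising $t_i$ gains $G(10h_i+5h_{i-1}-7-\tau_ir_i)$. So $t_i$ strictly prefers the value of $h_i$, and changing to it gains at least $2G$.

**(b)** For $i<L$, raising $h_i$ gains $G(10t_i+5t_{i+1}-3-13\kappa_i)$. So $h_i$ strictly prefers 1 if the site is open and $t_i+t_{i+1}\ge1$, and strictly prefers 0 otherwise.

**(c)** Raising $h_L$ gains $G(10t_L-13\kappa_L)+k+1$. So $h_L$ strictly prefers 1 if its site is open, and 0 if it is closed. When the site is open and empty, the gain is $k+1$. This is the write step.

**(d)** The cost $K_i$ alters the gain of $c_i$ by at most $13G$. So $c_i$ strictly prefers the value of $r_i$, and changing to it is fast.

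**(e)** The variable $r_i$ cannot improve while it agrees with its predecessor, since $K_i$ adds at most $G$ to the gain of lowering it and nothing positive to the gain of raising it. Suppose it disagrees and $c_i=r_i$. At an untapped site its gain is $G$. At a tapped site, raising it gains $G-Gt_i$ and lowering it gains $k+Gt_i$. All these gains are below $2G$.

With input 0, the assignment $\mathrm{low}(\sigma)$ has cost 0. Every $t_i$, $h_i$ and $c_i$ has its strictly preferred value, and raising an $r_i$ loses at least $k$. This proves (T1). Bit $j$ is shown by $t_{2j}=1$.

Now let the input have just changed to $b$. The sites of parity $b$ are closed and empty, and they will open. The others will close. Define *stage* $i$ as the assignment in which:

- the clock variables equal $b$ exactly at the sites before $i$;
- each site $l<i$ of parity $b$ holds the old content of site $l+1$, and the other sites before $i$ are empty;
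- the sites from $i$ on hold their old content.

Here the non-existent site $L+1$ counts as empty. The run starts at stage 1.

At stage $i$, every full site is open, and every open empty site has an empty right neighbour. By (a)–(e), only $r_i$ and the write step can improve. Leave the write step aside for now. If $b=1$ and site $i$ is tapped, then $t_i=0$. So $r_i$ can always improve. Its step is fast unless $b=0$ and site $i$ is tapped and empty, in which case it gains $k$. After $r_i$ changes, $c_i$ changes by a fast step. There are then three possibilities.

- If site $i$ has opened and site $i+1$ is full, then $h_i$ and $t_i$ rise in turn.
- If site $i$ has closed and is full, then $t_{i+1}=0$, and $h_i$ and $t_i$ fall in turn.
- Otherwise no data variable can improve, apart from the write step.

Each of these data steps gains at least $2G$, so it beats the step of $r_{i+1}$. The only other variable whose preference depends on them is $h_{i-1}$. Its preference is unchanged, because site $i-1$, if it exists, is closed in the first possibility and full in the second. So the run reaches stage $i+1$.

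For $b=1$, the write step only becomes available at stage $L+1$. That stage is $\mathrm{high}(\sigma)$, and all earlier steps are fast. This proves (T2).

For $b=0$, the write step loses to every fast step and beats the steps of gain $k$. So it is taken at the stage of the first empty tapped site, and never if there is no such site. It is followed by the fast step that raises $t_L$. Site $L-1$ is still closed at that time, so we are back at the same stage, now with site $L$ full. Hence stage $L+1$ is $\mathrm{low}(S(\sigma))$, which proves (T3). ◀

▶ **Theorem 14.** ENDPOINT *and* OPTIMALITY *are PSPACE-complete for binary Boolean VCSPs whose constraint graph is a subgraph of a ladder, and so has pathwidth at most 2 and degree at most 3. They remain hard on tie-free ascents.*

**Proof.** Lemmas 12 and 13 give a chain on $6k+8m+4$ Boolean variables, laid out as in Figure 1. Its constraint values have $O(k+\log m)$ bits. Apply Corollary 8. ◀

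## 7 Summary, Open Questions, and Natural Processes

We have given two constructions on which steepest ascent carries out an arbitrary polynomial-space computation, although a global optimum is easy to compute. Both have exponentially long steepest ascents by Theorem 6. The Boolean one therefore recovers the exponential lower bounds of [2, 14, 15] at the optimal width and degree, and adds that the outcome is hard to obtain by any method. Together, the two constructions give a complete classification.

▶ **Corollary 15.** *Fix $d\ge2$, $w\ge1$ and $\Delta\ge2$. Consider binary VCSPs with domains of size at most $d$, pathwidth at most $w$ and degree at most $\Delta$. If $d=2$ and either $w=1$ or $\Delta=2$, then* ENDPOINT *and* OPTIMALITY *are in P. Otherwise both are PSPACE-complete. The same holds with treewidth in place of pathwidth.*

**Proof.** In a binary Boolean VCSP on $n$ variables, every ascent has length $O(n^2)$ if the constraint graph is a forest [13] or has degree at most two [11, Theorem 5.6]. We can then follow the ascent to its end. These graphs have treewidth at most two, so the maximum fitness can also be computed in polynomial time [1]. The cases with $d\ge3$ follow from Theorem 11, and the remaining cases from Theorem 14. ◀

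The excluded values $d=1$, $w=0$ and $\Delta\le1$ are trivially in P.

Our results are specific to steepest ascent from a given assignment, since the constructions use the size of a gain to decide which step comes first. They do not settle the conjecture of Kaznatcheev and Volgering [16] that Boolean VCSPs of treewidth two always have *some* short ascent. Nor do they decide whether all ascents can be exponential on paths with three or four states [9]. It would also be interesting to know whether Theorem 14 holds when no two cycles share an edge. This is true of the doublers, but not of the tape.

Prediction matters most when the search rule is imposed by nature. Steepest ascent is one model of adaptation in evolutionary biology [12], where the constraint graph describes interactions between genes. It is also the greedy zero-temperature dynamics of an Ising model with local fields. In these models, if interaction strengths may be exponentially large, nearest-neighbour interactions along a ladder already make it PSPACE-complete to decide whether the process will end in its best possible state.
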